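# Sampled Model Predictive Path Integral Control as an Interior-Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model Predictive Path Integral (MPPI) control can enforce hard constraints by giving infeasible rollouts zero weight. Its exact iteration descends a free energy, but may move to points where only an exponentially small fraction of rollouts is feasible. No practical sample size can imitate it there. This paper analyzes the sampled iteration directly, for every number $N\ge2$ of rollouts. We show that the bias of self-normalization is, to leading order, the gradient of a barrier of size $1/(Np)$, where $p$ is the acceptance rate. Under an interior cone condition, a damped step keeps $Np$ bounded below for every cost and temperature. For a Lipschitz cost on an arbitrary compact set, sampled MPPI reaches approximate stationarity of the original constrained problem in polynomially many iterations. Under the cone condition, the count is nearly linear in the dimension. For weakly convex problems, nearly linear bounds hold at arbitrarily low temperature, and for convex problems they give global optimality. An example shows that the damping and the dependence on dimension are sharp up to logarithmic factors.

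## I. Introduction

Model Predictive Path Integral (MPPI) control [1] improves a control sequence by simulating random perturbations and averaging them with exponential weights. Obstacles and state bounds can be imposed by discarding the rollouts that violate them. Fazlyab, Sharifi, and Wang [2] showed that, with exact expectations, this constrained update is preconditioned gradient descent on a free energy. They left the non-asymptotic analysis of the sampled update open.

The natural approach treats sampling as a small error. With hard constraints this can require exponentially many rollouts, because constrained optima lie where few rollouts are feasible. The question is therefore what the sampled algorithm does when it cannot follow the exact one, and whether it still solves the problem.

### A. Contributions

The sampling bias turns out to protect the algorithm. When exactly one rollout is feasible, its weight is one regardless of its cost, and the mean step is a gradient ascent step on the acceptance rate. The cost matters only when two rollouts are feasible, which is much rarer at low acceptance. We develop this observation in three directions. Below, $m$ is the number of inputs times the horizon.

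*First*, we identify the barrier that sampling adds to the free energy (Lemma 1). We also prove a lower bound on the acceptance rate that holds for every cost and temperature (Theorem 1).

*Second*, for Lipschitz costs, arbitrary compact feasible sets, and every $N\ge2$, we prove descent of the modified free energy and approximate stationarity for the original problem (Theorem 2). With the other data fixed, this takes $\tilde O(m^{7/2})$ iterations in general and $\tilde O(m)$ under a cone condition.

*Third*, for weakly convex problems we prove an $\tilde O(m)$ bound that is uniform as the temperature tends to zero, where all weight falls on one rollout (Theorem 3). The same theorem covers classical unit-step MPPI with $\tilde O(m)$ rollouts per iteration, and it supplies a computable stopping rule. Proposition 1 gives lower bounds.

We know of no earlier convergence guarantee for MPPI with rejection whose rollout count is polynomial in the dimension.

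### B. Related Work

*Optimization Perspective:* Descent of the exact iteration is proved in [2] and, through expectation-maximization, in [3]. Naldi et al. [4] obtain evaluation bounds cubic in the dimension for the sampled iteration. Those bounds assume a globally Lipschitz objective, which excludes an indicator of feasibility.

*Finite-Sample Analysis of MPPI:* Lei, Nešić, and Pu [5] bound the sampling error through a $\chi^2$ divergence, which under rejection is at least $1/p-1$. Fiedler and Borghi [6] prove convergence to a global minimizer of a nonconvex cost. That conclusion is stronger than stationarity, but their explicit sample bound is exponential in the dimension, even for LQR. Both works keep the sampled update close to the exact one. We do not require this.

*Constrained Optimization Perspective:* Discarding infeasible points is the extreme barrier of direct search [7], whose hypertangent directions motivate our definitions. Evolution strategies that resample infeasible points are analyzed for one linear constraint in [8]. Rates for Lipschitz and weakly convex constraints are given in [9] and [10], using constraint values and subgradients. MPPI sees only whether a rollout is feasible.

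*Sampling Perspective:* The acceptance rate is the Gaussian analogue of the local conductance of the ball walk [11]. For binary rewards, self-normalized policy gradients are known to ascend a function of the success probability [12]. This corresponds to the constant-cost case of Lemma 1.

### C. Notation

We write $B(u,r)$ for a closed Euclidean ball, $\|x\|_P^2=x^\top Px$, and $\xi$ for a standard Gaussian vector in $\mathbb R^m$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. The absolute constant $\gamma>0$ is chosen small relative to these, and the absolute constant $A$ is then chosen large.

Throughout, $q\ge\max\{16,4\log(2mN)\}$ is a confidence parameter and $R=\sqrt m+4\sqrt q$, so that $\mathbb P(\|\xi\|>R)\le e^{-8q}$. The notation $\tilde O$ hides powers of $q$. In Theorems 2 and 3, it suffices to take $q$ logarithmic in the problem data and the inverse failure probability.

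## II. Sampled Formulation

### A. Trajectory Optimization with Rejection

Let $C\subset\mathbb R^m$ be a compact set of feasible control sequences with positive volume, and let $f$ be a continuous trajectory cost. We consider $\min_{u\in C}f(u)$. After a linear change of variables, the sampling covariance is $\Sigma=\sigma^2I$.

Fix a temperature $\tau>0$, a step size $\eta\in(0,1]$, and $N\ge2$. Put $w(u)=e^{-f(u)/\tau}\mathbf 1_C(u)$. From the mean $\mu$, the algorithm of [2] draws $u_j=\mu+\sigma\xi_j$ with independent standard Gaussian $\xi_1,\dots,\xi_N$, and sets

$$\mu_+=\mu+\eta\sigma d,\qquad d=\sum_{j=1}^N\bar w_j\xi_j,\qquad \bar w_j=\frac{w(u_j)}{\sum_i w(u_i)}.\tag{1}$$

If no rollout is feasible, we take $d=0$. The iterates are $\mu_0,\mu_1,\dots$, and $M$ is the number of feasible rollouts in one iteration. Classical MPPI has $\eta=1$.

The free energy is $F=-\tau\log Z$, where $Z(\mu)=\mathbb E\,w(\mu+\sigma\xi)$. The exact iteration replaces $d$ by $-\frac\sigma\tau\nabla F$. When $f$ is $G$-Lipschitz, we write $s=\sigma G/\tau$.

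### B. Acceptance Rate

Define

$$p(\mu)=\mathbb P(\mu+\sigma\xi\in C),\qquad g(\mu)=\sigma\nabla\log p(\mu)=\mathbb E_\nu[\xi],$$

where $\nu$ is the law of $\xi$ conditioned on feasibility. We abbreviate $n=Np$ and $\bar n=\min\{1,n\}$. We call $\mu$ *admissible* if $p(\mu)\ge e^{-q/4}$. An admissible point lies within $\sigma R$ of $C$.

Suppose that $C$ is the closure of its interior and the minimizer is unique. As $\tau\to0$, the exact unit-step update tends to that minimizer. If $j$ inputs saturate there, then $p\le2^{-j}$ there. This is the obstruction to treating (1) as a perturbation of the exact iteration.

### C. Feasible Directions

A vector $v$ is *feasible at $\mu$ at scale $\delta$* if

$$u+tv\in C\qquad\text{for all }u\in C\cap B(\mu,\delta),\ 0\le t\le\delta.$$

It is a *descent direction of slope $\alpha$* if, in addition, $\|v\|=1$ and $f(u+tv)\le f(u)-\alpha t$ for all such $u,t$. For $G$-Lipschitz $f$, the point $\mu$ is *$(\delta,\varepsilon)$-stationary* if $B(\mu,\delta)$ meets $C$ and there is no descent direction of slope $\varepsilon G$ at scale $\delta$.

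The set $C$ has *aperture $\kappa\in[0,1]$ at scale $\delta$* if, at every $\mu$, some ball $B(v,\kappa)$ with $\|v\|\le1$ consists of feasible vectors. Every set has aperture $0$. A box has aperture $m^{-1/2}$ at small scales.

**Remark 1.** These definitions recover approximate KKT conditions of the type used in [9]. Let $C=\{c\le0\}$ with $c$ 1-Lipschitz. Let $\mathcal D$ be the convex hull of the Clarke subgradients of $f$ on $B(\mu,3\delta)$. Let $\mathcal N$ be the corresponding hull for $c$, taken over the zeros of $c$ in that ball.

If $\operatorname{dist}(0,\mathcal N)>\kappa$, separation gives a unit $v_0$ such that every vector of $B(v_0,\kappa)$ has negative inner product with all of $\mathcal N$. Such vectors are feasible. A $(\delta,\varepsilon)$-stationary point then satisfies $\operatorname{dist}(0,\mathcal D+\operatorname{cone}\mathcal N)\le\varepsilon G$. Otherwise a separating direction, tilted slightly toward $v_0$, would be a descent direction of slope $\varepsilon G$.

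## III. Optimization over an Arbitrary Feasible Set

### A. Barrier Representation

For $M\sim\mathrm{Bin}(N,p)$, let

$$a(p)=\mathbb E\Big[\frac1M;\,M\ge1\Big],\qquad b(p)=\mathbb E\Big[1-\frac1M;\,M\ge1\Big],\qquad \lambda=\frac ab.$$

Define the barrier and the finite-sample free energy by

$$\beta_N(p)=\int_p^1\frac{\lambda(t)}t\,dt,\qquad F_N(\mu)=F(\mu)+\tau\beta_N(p(\mu)).$$

For example, $\beta_2(p)=4/p-4+3\log p$.

**Lemma 1 (Barrier Representation).** *For $N\ge2$ and $p\in(0,1]$,*

$$\frac1{(N-1)p}\le\lambda\le\frac4{(N-1)p},\qquad\Big|\frac{d\log\lambda}{d\log p}\Big|\le4,\qquad\frac{\bar n^2}{18}\le b\le\bar n^2.\tag{2}$$

*If $f$ is $G$-Lipschitz, $s\le1$, and $\mu$ is admissible, then*

$$\Big\|\mathbb E[d]+b\,\frac\sigma\tau\nabla F_N(\mu)\Big\|\lesssim b\,q^{3/2}s^2.\tag{3}$$

*Proof.* See Appendix B. ∎

To leading order, sampled MPPI is thus gradient descent on $F_N$ with preconditioner $P=b\Sigma/\tau$. By (2), $\beta_N$ lies between one and four times $(1/p-1)/(N-1)$. As $N\to\infty$ at fixed $\mu$, the barrier vanishes and $b\to1$, which recovers [2]. At fixed $N$, the barrier grows like $1/p$, whereas $F$ penalizes low acceptance only through $\log(1/p)$.

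### B. Lower Bound on the Acceptance Rate

The next lemma controls one step. Although $\|d\|^2$ can be of order $m$, the remainder involves only $\sqrt m$.

**Lemma 2 (One-Step Expansion).** *Let $\mu$ be admissible, suppose that*

$$\eta q^2m^{1/4}\le1/200,\tag{4}$$

*and put $r=300q^2\eta^2\sqrt m$. With probability at least $1-2e^{-q}$,*

$$|g^\top d|\le2\sqrt q\,\|g\|,\qquad\Big|\log\frac{p(\mu_+)}{p(\mu)}-\eta g^\top d\Big|\le r.\tag{5}$$

*If $f$ is $G$-Lipschitz and $s\le1$, the same statement holds with $p,g$ replaced by $Z,\sigma\nabla\log Z$.*

**Lemma 3 (Restoring Force).** *Let $C$ have aperture $\kappa\ge e^{-q}$ at scale $2\sigma R$. If $\mu$ is admissible and $p(\mu)\le1/4$, then $\|g(\mu)\|\ge\kappa/2$.*

*Proof.* See Appendix B for both lemmas. ∎

**Theorem 1.** *Let $C$ have aperture $\kappa\in\{0\}\cup[e^{-q},1]$ at scale $2\sigma R$. Suppose that (4) holds, $4Ne^{-q/4}\le y\le\min\{1/2,Np(\mu_0)\}$, and*

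$$qy^2+600q^2\eta\sqrt m\le\frac{\kappa^2}{32}+\frac1{2K\eta y}.\tag{6}$$

*Then, for every cost and temperature, with probability at least $1-3Ke^{-q}$,*

$$Np(\mu_k)\ge y/4\qquad\text{for all }k\le K.$$

*Proof.* Consider a point in the zone $y/4\le n<y$. Define

$$Y=\begin{cases}0,&M=0,\\ \max\{\eta g^\top d,\,-2\eta\sqrt q\|g\|\}-r,&M=1,\\ -2\eta\sqrt q\|g\|-r,&M\ge2.\end{cases}$$

On the event (5), $\log(p(\mu_+)/p(\mu))\ge Y$. Given $M=1$, the vector $d$ has law $\nu$ and mean $g$. Also, $\mathbb P(M=1)\ge n/2$, $\mathbb P(M\ge2)\le ny/2$, and $\mathbb P(M\ge1)\le n$. Hence

$$\mathbb EY\ge n\big(\tfrac12\eta\|g\|^2-\eta y\sqrt q\|g\|-r\big)\ge n\big(\tfrac14\eta\|g\|^2-\eta qy^2-r\big).$$

Appendix A gives $\|g\|\le\sqrt q$ and $\mathbb E_\nu(g^\top\xi)^2\le6q\|g\|^2$. Therefore $\mathbb EY^2\le n(12q\eta^2\|g\|^2+2r^2)$.

By (4), we have $-2qY\le1$, $24q^2\eta\le1/8$, and $4qr\le1$. Using $e^x\le1+x+x^2$ for $x\le1$, then Lemma 3 and (6), we obtain

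$$\mathbb Ee^{-2qY}\le1+2qn\big(\eta qy^2+2r-\tfrac18\eta\|g\|^2\big)\le e^{q/K}.$$

Fix a starting time $j$. The process $\exp(-2q\sum_{i=j}^{k-1}Y_i-(k-j)q/K)$, stopped on leaving the zone, is a nonnegative supermartingale. The sum therefore reaches $-1$ by time $K$ with probability at most $e^{-q}$. Exclude this event for each $1\le j\le K$, and exclude the failure of (5) at each admissible iterate. The total probability excluded is at most $3Ke^{-q}$.

By (4) and (5), one step multiplies $p$ by at least $3/4$. Thus $n$ enters the zone at a value of at least $3y/4$. Falling from there below $y/4$, without first returning to $y$, would require $\sum Y_i\le-\log3$. This has been excluded. ∎

For $\kappa>0$, taking $y=\kappa/(8\sqrt q)$ in the theorem gives

$$\eta\le\frac{\kappa^2}{38400\,q^2\sqrt m}\quad\Longrightarrow\quad Np(\mu_k)\ge\frac{\kappa}{32\sqrt q}\quad(k\le K).\tag{7}$$

The proof uses only that the weights form a probability vector on the feasible rollouts. It therefore also covers elite selection and costs that change between iterations.

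### C. Convergence Analysis

The mean step detects every descent direction, at every temperature.

**Lemma 4 (Drift Along Descent Directions).** *Let $f$ be $G$-Lipschitz and $\mu$ admissible. If $v$ is a descent direction of slope $\alpha>0$ at scale $2\sigma R$, then*

$$v^\top\mathbb E[d]\ge\frac{\alpha\sigma\,\bar n^2}{128\,q\,(\sigma G+\tau)}-e^{-3q}.$$

*Proof.* See Appendix B. ∎

In the next two theorems, $\varepsilon\in(0,1]$, $\mu_0\in C$, $p(\mu_0)\ge1/2$, and

$$\Delta=f(\mu_0)-\min_Cf+G\delta.$$

The condition on $p(\mu_0)$ holds whenever $B(\mu_0,\sigma R)\subset C$.

**Theorem 2.** *Let $f$ be $G$-Lipschitz, and let $C$ have aperture $\kappa\in[0,1]$ at scale $\delta$. Take any $N\ge2$, $\sigma=\delta/(2R)$, and any $\tau$ with $s\le\gamma\varepsilon q^{-5/2}$. Set $\Lambda=q+\Delta/\tau$ and*

$$n_0=\gamma\max\Big\{\frac\kappa{\sqrt q},\frac1\Lambda\Big\},\qquad\eta=\frac{\gamma n_0^3\varepsilon^2s^2}{q^4\sqrt m},\qquad K=\Big\lceil\frac{q^2\Lambda}{\gamma\eta n_0^2\varepsilon^2s^2}\Big\rceil.$$

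*Suppose that $q\ge A\log(mN\Lambda/s)$. With probability at least $1-8Ke^{-q}$, there is $k^*<K$ with the following properties.*

1. ***Descent:*** *for $k\le k^*$, with $P_i=b(p(\mu_i))\Sigma/\tau$,*
$$F_N(\mu_k)\le F_N(\mu_0)+\tau q-\frac\eta8\sum_{i<k}\|\nabla F_N(\mu_i)\|_{P_i}^2.\tag{8}$$
2. ***Acceptance:*** *$Np(\mu_k)\ge n_0$ for $k\le k^*$.*
3. ***Stationarity:*** *$\mu_{k^*}$ is $(\delta,\varepsilon)$-stationary.*

*Proof.* Let $k^*$ be the first time at which $\mu_k$ is stationary or $Np(\mu_k)<n_0$. Every earlier iterate is admissible, by the choice of $q$. At such an iterate, put $\Gamma=\frac\sigma\tau\nabla F_N=-\sigma\nabla\log Z-\lambda g$.

Lemma 4 and (2) give $\|\mathbb Ed\|\ge b\varepsilon s/(300q)$. The error in (3) is $O(\gamma b\varepsilon s/q)$. Hence

$$\|\Gamma\|\ge\frac{\varepsilon s}{400q},\qquad\Gamma^\top\mathbb Ed\le-\frac b2\|\Gamma\|^2.\tag{9}$$

We next expand $F_N$. Let $x=\log(p(\mu)/p(\mu_+))$. On the event (5), $|x|\le1$ and $x^2\lesssim r$. By (2),

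$$\beta_N(p(\mu_+))-\beta_N(p)=\int_0^x\lambda(pe^{-t})\,dt=\lambda x+O(\lambda x^2).$$

Since $\lambda\le8/n_0$, the two parts of Lemma 2 show that, with probability at least $1-4e^{-q}$,

$$\frac{F_N(\mu_+)-F_N(\mu)}\tau\le X+O\Big(\frac r{n_0}\Big)\le X+\frac{\eta b}8\|\Gamma\|^2,\qquad X:=\eta\Gamma^\top d.\tag{10}$$

The last inequality uses (2), (9), and $r/n_0=300\gamma\eta n_0^2\varepsilon^2s^2/q^2$.

The variable $|X|$ is at most $\eta\|\Gamma\|$ times the largest absolute value of $N$ standard Gaussians. Appendix A gives $\|\Gamma\|\lesssim\sqrt q/n_0$, so $\eta\|\Gamma\|\sqrt q\le1$. Since $q\eta\lesssim\gamma b$,

$$\mathbb Ee^X\le1+\mathbb EX+O(q\eta^2\|\Gamma\|^2)\le\exp\big(-\tfrac14\eta b\|\Gamma\|^2\big).$$

By the supermartingale maximal inequality, with probability at least $1-e^{-q}$,

$$\sum_{i<k}\big(X_i+\tfrac14\eta b_i\|\Gamma_i\|^2\big)\le q\qquad\text{for all }k\le k^*.$$

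Summing (10) proves (8) for $k\le\min\{k^*,K\}$.

We have $F\ge\min_Cf$ everywhere. Jensen's inequality gives $F(\mu_0)\le f(\mu_0)+G\delta+\tau\log2$, and (2) gives $\beta_N(p(\mu_0))\le4$. Thus (8) implies

$$\beta_N(p(\mu_k))+\frac\eta8\sum_{i<k}b_i\|\Gamma_i\|^2\le2\Lambda\qquad(k\le\min\{k^*,K\}).$$

Each summand is $\gtrsim n_0^2\varepsilon^2s^2/q^2$, which forces $k^*<K$. The barrier term and (2) then give $Np(\mu_{k^*})\ge1/(2\Lambda)$. If $n_0=\gamma/\Lambda$, this is at least $n_0$. Otherwise $n_0=\gamma\kappa/\sqrt q$, and (7) gives $Np(\mu_{k^*})\ge n_0$ outside an event of probability $3Ke^{-q}$. In both cases, $\mu_{k^*}$ must be stationary. ∎

At the lowest temperature allowed by the theorem, the iteration count is

$$K=\tilde O\Big(\frac1{\varepsilon^8}\min\Big\{\frac m{\kappa^5}\cdot\frac\Delta{G\delta},\ \ m^{7/2}\Big(\frac\Delta{G\delta}\Big)^6\Big\}\Big).$$

The second bound requires no regularity of $C$ and does not depend on the number of active constraints. It relies on the barrier. Descent of $F$ alone gives only $p\gtrsim e^{-\Delta/\tau}$, whereas descent of $F_N$ gives $Np\gtrsim1/(q+\Delta/\tau)$.

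## IV. Optimization over Weakly Convex Problems

The expansion (3) is uninformative at low temperature. Theorem 1 and Lemma 4 remain valid there, and under the following assumption they suffice. A function is *$L$-weakly convex* if adding $\frac L2\|\cdot\|^2$ makes it convex.

**Assumption 1.** We have $C=\{c\le0\}$, and both $f/G$ and $c$ are 1-Lipschitz and $L$-weakly convex. For some $\kappa\in(0,1]$ and $\delta>0$ with $L\delta\le\kappa\varepsilon/144$, every $u\in C$ has a point $u^\circ\in B(u,\delta)$ with $c(u^\circ)\le-\kappa\delta$.

Weak convexity is used only within distance $3\delta$ of $C$. It holds for smooth dynamics and costs when $c$ is a maximum of finitely many smooth constraints. The last condition is a local Slater condition.

### A. Convergence Analysis

**Theorem 3.** *Suppose that Assumption 1 holds, $q\ge A\log(2mN/(\kappa\varepsilon))$, and $\sigma=\kappa\varepsilon\delta/(q^3R)$. Consider either setting:*

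- *(a) **Low temperature:** $N\ge2$, $\ 0<\tau\le\sigma G$, and $\eta=\gamma\kappa^2/(q^2R)$.*
- *(b) **Unit step:** $N\ge A(m+q)/\kappa^2$, $\ \tau=\sigma G\sqrt q/(\gamma\kappa)$, and $\eta=1$.*

*There is a window length $W$, given in (11), with*

$$W=\tilde O\Big(\frac m{\kappa^5\varepsilon^2}\Big)\ \text{ in (a)},\qquad W=\tilde O\Big(\frac{\sqrt m}{\kappa^2\varepsilon^2}\Big)\ \text{ in (b)},$$

*such that the following holds for any $K$ with probability $1-O(Ke^{-q})$. For every $k\le K-2W$, the $2W$ iterations starting from $\mu_k$ produce a feasible rollout $u$ with*

$$f(u)\le\min_{C\cap B(\mu_k,2\delta)}f+\tfrac12\varepsilon G\delta.$$

*Proof.* Put $h=2\sigma R\le\kappa\varepsilon\delta/32$. For $\psi\in\{f/G,c\}$ and $t\in[0,1]$, weak convexity gives

$$\psi(u+t(z-u))\le(1-t)\psi(u)+t\big(\psi(z)+\tfrac L2\|z-u\|^2\big).\tag{$*$}$$

*Step 1: Aperture.* Suppose that $u_0\in C\cap B(\mu,h)$, and let $v=(u_0^\circ-u_0)/\delta$. Take $u\in C\cap B(\mu,h)$ and $v'\in B(v,\kappa/4)$. The point $u+\delta v'$ lies within $\kappa\delta/2$ of $u_0^\circ$, so $c(u+\delta v')\le-\kappa\delta/2$. By $(*)$, the segment from $u$ to this point lies in $C$. Hence $C$ has aperture $\kappa/4$ at scale $h$.

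*Step 2: Acceptance.* In (a), set $n_0=\kappa/(128\sqrt q)$ and $D=R$, and call $\mu$ *good* if $Np(\mu)\ge n_0$. By (7), all iterates are good with probability at least $1-3Ke^{-q}$.

In (b), set $n_0=1$ and $D=3$, and call $\mu$ *good* if $p(\mu)\ge1/8$. At a good point, $\|g\|\le\sqrt{2\log8}$. With probability at least $1-e^{-7q}$, all of the following hold:

- $M\ge N/16$, by Chernoff's bound.
- $\|\sum_j\mathbf 1_C(u_j)(\xi_j-g)\|\lesssim\sqrt{N(m+q)}$, by the sub-Gaussian Hoeffding inequality on a $1/2$-net of the sphere.
- The matrix $[\xi_1,\dots,\xi_N]$ has norm at most $2\sqrt N$, by (G4) in Appendix A.
- Every $f(u_j)/\tau$ is within $4s\sqrt q=4\gamma\kappa$ of its mean, by (G1).

The weight vector is then within Euclidean distance $O(\gamma\kappa/\sqrt N)$ of the uniform weights on the feasible rollouts. Thus $\|d-g\|\lesssim\sqrt{(m+q)/N}+\gamma\kappa$, and in particular $\|d-g\|\le\kappa/8$. By Jensen's inequality,

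$$\log\frac{p(\mu_+)}{p(\mu)}=\log\mathbb E_{\xi\sim\nu}\,e^{d^\top\xi-\|d\|^2/2}\ge\tfrac12\big(\|g\|^2-\|d-g\|^2\big).$$

The right side is at least $-1/128$. By Lemma 3, it is nonnegative when $p\le1/4$. So the next iterate is good.

In both settings, $\mathbb P(\|d\|>D)\le e^{-7q}$ at good points. The truncation $\tilde d=d\,\mathbf 1_{\{\|d\|\le D\}}$ therefore satisfies $\mathbb E\|d-\tilde d\|\le(Nme^{-7q})^{1/2}\le e^{-3q}$. Outside an event of probability $O(Ke^{-q})$, all iterates are good, $d=\tilde d$ at every step, and all samples satisfy $\|\xi_j\|\le R$.

*Step 3: A comparison point.* Fix $k$ and condition on a good $\mu_k$. Let $z_*$ minimize $f$ on $C\cap B(\mu_k,2\delta)$, and put $z=z_*+\frac\varepsilon8(z_*^\circ-z_*)$. Then

$$c(z)\le-\frac{\kappa\varepsilon\delta}{16},\qquad f(z)\le f(z_*)+\frac{\varepsilon G\delta}8,\qquad\|z-\mu_k\|^2\le5\delta^2.$$

Call $\mu$ *active* if it is good, $\ell:=\|z-\mu\|\le3\delta$, and $f(\mu)\ge f(z)+\varepsilon G\delta/4$. An active point has $\ell\ge\varepsilon\delta/4\ge h$. For $u\in C\cap B(\mu,h)$, the point $z'=u+z-\mu$ is within $h$ of $z$. Since $L\ell^2/2\le\kappa\varepsilon\delta/32$,

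$$c(z')+\tfrac L2\ell^2\le0,\qquad f(z')-f(u)+\tfrac{GL}2\ell^2\le-\tfrac18\varepsilon G\delta.$$

By $(*)$, the vector $(z-\mu)/\ell$ is a descent direction of slope $\varepsilon G\delta/(8\ell)$ at scale $h$. With $\Theta=\max\{1,1/s\}$, Lemma 4 yields

$$(z-\mu)^\top\mathbb E\tilde d\ge\frac{\varepsilon\delta n_0^2}{2^{11}q\Theta}-6\delta e^{-3q}\ge\frac{\varepsilon\delta n_0^2}{2^{12}q\Theta}.$$

*Step 4: Progress.* Define

$$W=\Big\lceil\frac{2^{14}q\Theta\delta}{\eta\sigma\varepsilon n_0^2}\Big\rceil.\tag{11}$$

The ratio $qW(\eta\sigma D/\delta)^2$ is $O(\gamma/q^2)$ in (a) and $O(1/(\gamma q))$ in (b). It is therefore at most $1/72$. Starting at time $k$, sum the identity

$$\|\mu_+-z\|^2=\|\mu-z\|^2-2\eta\sigma(z-\mu)^\top d+\eta^2\sigma^2\|d\|^2$$

for at most $W$ steps, stopping at the first inactive iterate. The last terms total at most $\delta^2$. With $\tilde d$ in place of $d$, the middle terms are bounded in absolute value by $6\delta\eta\sigma D$. By the maximal Azuma–Hoeffding inequality, their centered partial sums stay below $\delta^2$ with probability at least $1-e^{-q}$. Up to and including the stopping time, we thus have

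$$\|\mu_j-z\|^2\le7\delta^2-8\delta^2\,\frac{j-k}W.$$

The right side is negative at $j=k+W$, so some $\mu_j$ with $j<k+W$ is inactive. The first such iterate is good and lies within $3\delta$ of $z$. It must therefore satisfy $f(\mu_j)<f(z_*)+\frac38\varepsilon G\delta$.

The mean remains at $\mu_j$ until a feasible rollout appears. This takes more than $W$ iterations with probability at most $e^{-n_0W}\le e^{-q}$. That rollout has cost at most $f(\mu_j)+G\sigma R\le f(z_*)+\frac12\varepsilon G\delta$. A union bound over $k$ completes the proof. ∎

*Implication for stopping:* Keep an incumbent $\hat u$, initially $\mu_0$. Replace it whenever a feasible rollout improves its cost by at least $\varepsilon G\delta/2$, and stop after $2W$ iterations without a replacement. The run lasts at most $2W(1+2\Delta/(\varepsilon G\delta))$ iterations. On the event constructed in the proof, each new incumbent is within $2\sigma R\le\delta$ of the next mean. The output is therefore feasible and satisfies

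$$f(\hat u)\le\min_{C\cap B(\hat u,\delta)}f+\varepsilon G\delta.$$

*Implication for convex problems:* Let $f$ and $C$ be convex, and let $C$ have diameter $D_C$ and contain a ball of radius $r_C$. Assumption 1 holds with $c$ the signed distance to the boundary of $C$, $L=0$, $\delta=D_C$, and $\kappa=r_C/D_C$. With two rollouts per iteration, MPPI finds a feasible point within $\varepsilon GD_C$ of the optimal cost in $\tilde O(m\kappa^{-5}\varepsilon^{-2})$ iterations. Unit-step MPPI does so with $\tilde O(m^{3/2}\kappa^{-4}\varepsilon^{-2})$ rollouts in total. This covers strictly feasible LQR problems with input and state bounds.

## V. A Worst-Case Example

**Proposition 1.** *Let $C=B(0,1)$, $\mu_0=0$, and $f(u)=v^\top u$ with $\|v\|=1$, so that $\min_Cf=-1$. Let $t>0$ satisfy $\sqrt N+\sqrt{2t}\le\sqrt m/2$. Suppose that*

$$\eta\sigma\ge\frac{23N\sqrt t}m\qquad\text{or}\qquad NK\le\frac m{66t}.$$

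*Then, at every temperature, $f(\mu_k)\ge-1/2$ for all $k\le K$ with probability at least $1-5NKe^{-t}$.*

*Proof.* By convexity, $\|\mu_k\|\le1$. With the stated probability, every iteration has $|\mu_k^\top\xi_j|\le\sqrt{2t}$ and $|v^\top\xi_j|\le\sqrt{2t}$ for all $j$, and its sample matrix has least singular value at least $\sqrt m/2$, by (G4). Each nonzero step then has $\|d\|^2\ge m/(4N)$ and lowers $f$ by at most $\eta\sigma\sqrt{2t}$.

Under the first condition, each nonzero step increases $\|\mu\|^2$ by at least

$$\frac{\eta^2\sigma^2m}{4N}-2\eta\sigma\sqrt{2t}\ge\frac{\eta^2\sigma^2m}{8N}.$$

There are thus at most $8N/(\eta^2\sigma^2m)$ nonzero steps, and together they lower $f$ by at most $1/2$. If the first condition fails, $K$ steps lower $f$ by at most $33NKt/m\le1/2$. ∎

For fixed $N$, no constant tuning of $(\eta,\sigma,\tau)$ therefore improves the linear dependence on $m$ by more than a logarithm. At the sampling scale of Theorems 2 and 3, where $\sigma$ is $m^{-1/2}$ up to logarithmic factors, the step size must also be at most $m^{-1/2}$ up to such factors. At this scale, unit-step MPPI with two rollouts stalls for $\exp(m/\operatorname{polylog}m)$ iterations, while damped MPPI succeeds in $\tilde O(m)$.

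## VI. Conclusion

Under hard constraints, self-normalization gives MPPI an inverse barrier in its own acceptance rate. With suitable damping, two rollouts per iteration are enough to keep producing feasible samples and to converge in polynomial time.

The results concern a fixed planning problem, a small sampling covariance, and a start with acceptance rate at least $1/2$. The constants $G$, $L$, and $1/\kappa$ may themselves grow with the horizon, and the exponents of $\kappa$ and $\varepsilon$ have not been optimized. Extending the acceptance bound to the moving feasible sets of receding-horizon control remains open.

## Appendix

### A. Gaussian Estimates

Write $\|X\|_k=(\mathbb E|X|^k)^{1/k}$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. We use four published facts.

- **(G1)** If $X$ is a centered $\ell$-Lipschitz function of $\xi$, then $\mathbb Ee^{tX}\le e^{t^2\ell^2/2}$. Hence $\mathbb P(X>\ell t)\le e^{-t^2/2}$ for $t\ge0$, and $\|X\|_k\lesssim\ell\sqrt k$ [13].
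- **(G2)** A polynomial $X$ of degree at most $k$ in Gaussian variables satisfies $\|X\|_q\le q^{k/2}\|X\|_2$ for $q\ge2$ [14].
- **(G3)** The $t$-neighborhood of a set of Gaussian measure $\Phi(x)$ has measure at least $\Phi(x+t)$ [13].
- **(G4)** The largest singular value of an $m\times N$ standard Gaussian matrix exceeds $\sqrt m+\sqrt N+t$ with probability at most $e^{-t^2/2}$. For $N\le m$, the least is below $\sqrt m-\sqrt N-t$ with probability at most $e^{-t^2/2}$ [15].

Let $\omega$ be a probability density relative to the law of $\xi$, with $\mathbb E\omega^2\le e^q$. Interpolation gives $\|\omega\|_{q/(q-1)}\le\|\omega\|_2^{2/q}\le e$, so

$$\mathbb E[\omega|X|]\le e\|X\|_q.\tag{12}$$

At an admissible point, this applies to $\nu$, for which $\mathbb E\omega^2=1/p$. In particular, $\mathbb E_\nu(v^\top\xi)^2\le6q$ for unit $v$.

For $X$ as in (G1), Jensen's inequality gives $e^{t\mathbb E_\nu X}\le e^{t^2\ell^2/2}/p$. Hence $\mathbb E_\nu X\le\ell\sqrt{2\log(1/p)}$, and so $\|g\|\le\sqrt{2\log(1/p)}\le\sqrt q$.

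Now suppose that $s\le1$, and let $\varphi$ be $f(\mu+\sigma\xi)/\tau$ minus its Gaussian mean. For $t\in[0,1]$, define $d\nu_t\propto e^{-t\varphi}d\nu$. The preceding bound gives $\mathbb E_\nu e^{-t\varphi}\ge e^{-\sqrt{q/2}}$. The density of $\nu_t$ therefore has second moment at most $p^{-2}e^{2+\sqrt{2q}}\le e^q$, so (12) applies to $\nu_t$ as well. In particular, $\sigma\nabla\log Z=\mathbb E_{\nu_1}\xi$ has norm at most $e\sqrt q$.

### B. Proofs

**Proof of Lemma 1:** Let $M'\sim\mathrm{Bin}(N-1,p)$ and $M''\sim\mathrm{Bin}(N-2,p)$. Size-biasing gives

$$a=Np\,\mathbb E(1+M')^{-2},\qquad b=N(N-1)p^2\,\mathbb E(2+M'')^{-2}.$$

We can couple the variables so that $M''\le M'\le M''+1$. The ratio of the two expectations then lies in $[1,4]$, which bounds $\lambda$.

For any binomial variable $S$ with success probability $p$,

$$p\,\frac d{dp}\mathbb E\psi(S)=\mathbb E\big[S(\psi(S)-\psi(S-1))\big].$$

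For $\psi(k)=(j+k)^{-2}$ with $j\in\{1,2\}$ and $k\ge1$, we have $0\le k(\psi(k-1)-\psi(k))\le3\psi(k)$. The logarithms of both expectations thus have derivatives in $[-3,0]$ with respect to $\log p$. This proves the second bound in (2). Finally, $b\le\mathbb P(M\ge2)\le\bar n^2$, and Jensen's inequality gives $b\ge n^2/(2(2+n)^2)\ge\bar n^2/18$.

For (3), put $V=\mathrm{Cov}_\nu(\xi,\varphi)$. The map $t\mapsto\mathbb E_{\nu_t}\xi$ has value $g$ and derivative $-V$ at $0$. Along a unit vector $v$, its second derivative is the joint third central moment of $(v^\top\xi,\varphi,\varphi)$ under $\nu_t$. By Hölder's inequality, (12), and (G1), this is $O(q^{3/2}s^2)$. Therefore

$$-\frac\sigma\tau\nabla F=g-V+O(q^{3/2}s^2).$$

Given $M\ge2$, the feasible samples are independent with law $\nu$. Apply the same expansion to their empirical distribution. The empirical covariance has mean $(1-1/M)V$. The remainder along $v$ is at most $8\max_j|v^\top\xi_j|\max_j\varphi(\xi_j)^2$, with maxima over the feasible samples. Since $M/p\le e^{q/2}$, (G1) and a union bound show that its mean is $O(q^{3/2}s^2)$.

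For $M=1$, the conditional mean of $d$ is exactly $g$. Thus, for all $M\ge1$,

$$\mathbb E[d\mid M]=\frac gM-\Big(1-\frac1M\Big)\frac\sigma\tau\nabla F+O(q^{3/2}s^2)\,\mathbf 1_{\{M\ge2\}}.$$

Average over $M$, using $\mathbb P(M\ge2)\le2b$ and $\sigma\nabla\beta_N(p(\mu))=-(a/b)g$. ∎

**Proof of Lemma 2:** Let $\omega$ be the density of $\nu$ or of $\nu_1$. The corresponding ratio, $p(\mu+\sigma x)/p(\mu)$ or $Z(\mu+\sigma x)/Z(\mu)$, equals

$$\Psi(x)=\mathbb E\big[\omega\,e^{x^\top\xi-\|x\|^2/2}\big]=\sum_{k\ge0}\frac{\langle S_k,x^{\otimes k}\rangle}{k!},\qquad S_k=\mathbb E[\omega H_k(\xi)].$$

Here $H_k$ is the Hermite tensor, which satisfies $\|\langle S,H_k\rangle\|_2=\sqrt{k!}\,\|S\|_F$ for symmetric $S$. As in the level-$k$ inequalities of [14], apply (12) and (G2) to $\|S_k\|_F^2=\mathbb E[\omega\langle S_k,H_k\rangle]$. This gives

$$\|S_k\|_F\le e\,q^{k/2}\sqrt{k!}.$$

For $J\in\{1,\dots,N\}^k$, let $X_J=\langle S_k,\xi_{J_1}\otimes\cdots\otimes\xi_{J_k}\rangle$. By Wick's formula, $\mathbb EX_J^2$ is a sum over at most $(2k-1)!!\le2^kk!$ pairings. Each pairing contributes $\|\operatorname{tr}^iS_k\|_F^2\le m^i\|S_k\|_F^2$ for some $i\le k/2$, where $\operatorname{tr}$ contracts two indices. By (G2) and $N^{k/q}\le e^k$,

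$$\frac{\eta^k}{k!}\Big\|\max_J|X_J|\Big\|_q\le e\big(\sqrt2\,e\,q\,\eta\,m^{1/4}\big)^k.$$

The vector $d$ is zero or a convex combination of the samples. Hence $|\langle S_k,d^{\otimes k}\rangle|\le\max_J|X_J|$, however the weights depend on the samples. Sum over $k\ge2$ using (4), and apply Markov's inequality to the $q$th power. With probability at least $1-e^{-q}$,

$$|\Psi(\eta d)-1-\eta S_1^\top d|\le4e^4q^2\eta^2\sqrt m\le220\,q^2\eta^2\sqrt m.$$

Outside a further event of probability $2Ne^{-2q}\le e^{-q}$, we also have $|S_1^\top d|\le2\sqrt q\,\|S_1\|\le2eq$. Then $x=\Psi(\eta d)-1$ satisfies $x^2\le80q^2\eta^2\sqrt m\le1/4$. The inequality $|\log(1+x)-x|\le x^2$ finishes the proof. ∎

**Proof of Lemma 3:** Let $B(v,\kappa)$ consist of feasible vectors at $\mu$, and put $t=\kappa p/2$. The set

$$\mathcal A=\{\xi:\|\xi\|\le R,\ \mu+\sigma\xi\in C\}$$

has measure $p'\in[p-e^{-8q},p]$. Every $\xi'$ in its $t\kappa$-neighborhood satisfies $\mu+\sigma tv+\sigma\xi'\in C$.

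If $\Phi(x)\le1/4$, then $\phi\ge\Phi(x)$ on $[x,x+1/2]$. Hence (G3) gives

$$p(\mu+\sigma tv)\ge p'(1+t\kappa)\ge p+pt\kappa-2e^{-8q}.$$

The second derivative of the left side in $t$ is bounded by $\int|x^2-1|\phi(x)\,dx\le1$. The left side is therefore at most $p+tp\|g\|+t^2/2$. It follows that

$$\|g\|\ge\frac{3\kappa}4-\frac{4e^{-8q}}{\kappa p^2}\ge\frac\kappa2.\qquad∎$$

**Proof of Lemma 4:** We use the standard exponential-race representation of softmax weights. Let $E_j$ be independent unit exponential variables. Set $X_j=f(u_j)+\tau\log E_j$ for feasible $u_j$, and $X_j=+\infty$ otherwise. Given the rollouts, $\bar w_j$ is the probability that $X_j$ is finite and smallest.

Let $H(x)=\mathbb P(X_1\le x)$. It has a bounded continuous density $H'$ of total mass $p$. Define

$$\chi(x)=\mathbb E\big(1-H(x+\tau\log E_1)\big)^{N-1},\qquad\psi(u)=\mathbf 1_C(u)\,\chi(f(u)).$$

The function $\chi$ is nonincreasing and $C^1$, and by symmetry $\mathbb Ed=N\,\mathbb E[\xi\,\psi(\mu+\sigma\xi)]$.

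Write $\xi=tv+\zeta$ with $\zeta\perp v$. The complement of the cylinder $\{|t|\le R,\ \|\zeta\|\le R\}$ contributes at most $Ne^{-4q}\le e^{-3q}$ in absolute value to $v^\top\mathbb Ed$.

Inside the cylinder, fix $\zeta$. Since $v$ is a descent direction, $\psi$ is nondecreasing in $t$, and its Stieltjes measure satisfies $d\psi\ge\alpha\sigma\mathbf 1_C|\chi'(f)|\,dt$. Integration by parts gives

$$\int_{-R}^Rt\,\phi(t)\,\psi\,dt=\int_{-R}^R\big(\phi(t)-\phi(R)\big)\,d\psi.$$

Replacing $\phi(t)$ by $\phi(t)-\phi(R)$ on the cylinder defines a measure dominated by the law of $\xi$. Its missing mass is at most $e^{-8q}+2R\phi(R)\le2e^{-8q}$. Let $\tilde h\le H'$ be the density of the finite part of $X_1$ under this measure. Then

$$v^\top\mathbb Ed+e^{-3q}\ge\alpha\sigma N(N-1)\int\tilde h\,H'\,(1-H)^{N-2}.$$

Let $I$ be the interval centered at $\mathbb Ef(\mu+\sigma\xi)$ with half-length $4\sigma G\sqrt q+8\tau q$. Its length is at most $16q(\sigma G+\tau)$. By (G1) and the tails of $\log E_1$, the variable $X_1$ is finite and outside $I$ with probability at most $4e^{-8q}$. Hence

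$$\int_I\tilde h\,(1-H)^{N/2-1}\ge\frac2N\Big(1-(1-p)^{N/2}\Big)-6e^{-8q}\ge\frac{\bar n}{2N},$$

where we used $1-e^{-\bar n/2}\ge0.39\bar n$ and $\bar n/N\ge e^{-q/4}$. Since $H'\ge\tilde h$, the Cauchy–Schwarz inequality on $I$ now gives

$$v^\top\mathbb Ed+e^{-3q}\ge\frac{\alpha\sigma N(N-1)}{|I|}\Big(\frac{\bar n}{2N}\Big)^2\ge\frac{\alpha\sigma\,\bar n^2}{128\,q\,(\sigma G+\tau)}.\qquad∎$$
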